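# Competition between network slice tenants: existence of equilibrium, conditions for uniqueness, and a tight guarantee for proportional weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Guijarro, Vidal and Pla, in which Network Slice Tenants (NSTs) spread their shares of a network over its cells to attract users who may also decline to subscribe. Those authors proposed weights proportional to the number of subscribers in each cell. They justified this solution analytically for homogeneous cells with almost full subscription, and numerically otherwise. We prove that, for all parameter values, the game is concave and has a Nash equilibrium. The proportional solution is an equilibrium if and only if the cells are homogeneous or the shares are equal, and it is then the only one. For arbitrary cells, the equilibrium is unique if the user sensitivity $\alpha$ is at most 1, or the shares take at most two values, or the shares are within a factor 30 of each other. Uniqueness without any restriction remains open. For all parameter values, we bound the distance from the proportional solution to every equilibrium. We also show that deviating from it multiplies an NST's revenue by at most $1+\alpha(1+\alpha)^{-1-1/\alpha}$, and that no smaller factor is valid for all networks.

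## I. Introduction

Network slicing lets several operators serve their customers over one physical network, run by an Infrastructure Provider (InP). Each operator, or NST, holds a share of the network and decides how much of it to use in each cell. Users choose according to the resources they would receive, so these decisions define a game.

Guijarro, Vidal and Pla [1] formulated this game and proposed a simple solution, which we call the *proportional solution*. Their main result is that it satisfies the Karush–Kuhn–Tucker (KKT) conditions when all cells have the same normalized capacity. They show that these conditions suffice when the subscription ratios are close enough to 1. For lower subscription ratios, and for heterogeneous cells, their evidence is numerical.

This paper makes the following contributions.

1. We prove strict concavity of the revenues and existence of an equilibrium for all parameter values (Proposition 1).
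2. We remove the assumption on the subscription ratio, prove uniqueness, and give a converse: the proportional solution is exact precisely for homogeneous cells or equal shares (Proposition 2).
3. We prove uniqueness for arbitrary cells under any one of three conditions: sensitivity at most 1, at most two share values, or an explicit bound on the ratio of the shares (Proposition 3).
4. We determine, for each sensitivity, the exact worst-case gain from deviating from the proportional solution (Proposition 4).
5. We bound the error of the proportional solution relative to every equilibrium (Proposition 5).

Section II reviews related work and Section III recalls the model. Section IV states the results, Section V discusses them, and Section VI concludes.

## II. Related work

The closest work is [1]. Its sequel [2] tests the subscription model by simulation under mobility and radio propagation. Caballero et al. [3] use the same allocation rule with fixed sets of subscribers. They prove existence by first bounding the weights away from zero, a device that we borrow. Datar, Altman and Le Cadre [4] model competition between slice tenants as a multi-resource Tullock contest.

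When all users subscribe, our game is a lottery Blotto game with common values. Proportional equilibria of such games go back to Friedman [5]; see also [6], [7]. We claim no novelty for that special case. Xu, Zenou and Zhou [8] study existence and uniqueness in multi-battle contests through variational inequalities. Ghosh [9] gives conditions on the budgets for uniqueness in lottery Blotto games with two battlefields and player-specific values, a class in which several equilibria can occur. Our game differs in that the prize of a cell depends, through an implicit equation, on how evenly the cell is divided.

Maljkovic, Nilsson and Geroliminis [10] prove uniqueness for contests in which part of the prize is lost. Their loss is a function of total participation. Here it is unchanged when all the weights in a cell are scaled together. To our knowledge, none of these results covers the game of [1] with a no-subscription option.

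We use the existence theorem of Rosen [11], and one of our uniqueness arguments uses the quadratic form behind his diagonal strict concavity. Passing from nondegeneracy to uniqueness is a standard degree argument; see [12] for its use in oligopoly theory.

## III. Model

The model is that of [1].

### A. System model

There are $S\ge2$ NSTs and $B\ge1$ cells. The shares satisfy $s_1\ge\dots\ge s_S>0$ and $\sum_i s_i=1$. We write
$$\Lambda=s_1/s_S,\qquad \ell=\log\Lambda .$$
NST $i$ chooses weights $\omega_i^{(j)}>0$ with $\sum_j\omega_i^{(j)}\le s_i$. The InP gives it the fraction
$$x_i^{(j)}=\omega_i^{(j)}\Big/\sum_k\omega_k^{(j)}$$
of cell $j$. We omit the superscript when dealing with a single cell.

### B. Economic model

Cell $j$ has $n^{(j)}>0$ users and normalized capacity $\gamma^{(j)}\in(0,\infty]$. The value $\infty$ means that not subscribing is never preferred. The cells are *homogeneous* if all the $\gamma^{(j)}$ are equal. We put $\Gamma=1$ in that case, and $\Gamma=\max_j\gamma^{(j)}/\min_j\gamma^{(j)}$ otherwise.

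Users follow a logit model with sensitivity $\alpha>0$. Let
$$\beta=\frac{\alpha}{1+\alpha},\qquad \varepsilon=1-\beta,\qquad Z=\sum_k x_k^\beta\ge1 .$$
By [1, Propositions 1 and 4], the fraction $\rho_i$ of a cell's subscribers who choose NST $i$, and the cell's subscription ratio $\sigma$, are given by
$$\rho_i=x_i^\beta/Z,\qquad \sigma=\gamma^\beta Z(1-\sigma)^\varepsilon .\tag{1}$$
For finite $\gamma$, the second equation has a unique root in $(0,1)$, which is smooth and increasing in $Z$. For $\gamma=\infty$ we have $\sigma=1$.

Normalizing the common price to 1, the revenue of NST $i$ is
$$\Pi_i=\sum_j n^{(j)}y_i^{(j)},\qquad y_i=\sigma\rho_i .$$

## IV. Game model and analysis

The NSTs choose their weights simultaneously to maximize their revenues. Equilibrium always means pure Nash equilibrium.

A tilde marks a quantity evaluated at $x=s$. The proportional solution of [1] is
$$\tilde\omega_i^{(j)}=s_if^{(j)},\qquad f^{(j)}=\frac{n^{(j)}\tilde\sigma^{(j)}}{\sum_{j'}n^{(j')}\tilde\sigma^{(j')}} .\tag{2}$$

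Our analysis rests on a probability vector $m$, defined in each cell by mixing the resource fractions with the subscriber fractions:
$$m=\theta x+t\rho,\qquad \theta=\frac{1-\sigma}{1-\beta\sigma},\qquad t=1-\theta=\frac{\varepsilon\sigma}{1-\beta\sigma}.\tag{3}$$
The elasticity of $y_i$ with respect to $\omega_i$ is $\beta(1-m_i)$, and the Jacobian of $m$ with respect to the logarithms of the weights is positive semidefinite (Lemma 1). The Appendix contains the proofs of the following results.

**Proposition 1.** *For all parameter values, $\Pi_i$ is strictly concave in the weights of NST $i$, and an equilibrium exists. A positive profile is an equilibrium if and only if there are $\lambda_i>0$ such that, for all $i$ and $j$,*
$$\frac{\beta n^{(j)}y_i^{(j)}\big(1-m_i^{(j)}\big)}{\omega_i^{(j)}}=\lambda_i,\qquad \sum_j\omega_i^{(j)}=s_i .\tag{4}$$

**Proposition 2.** *The proportional solution is an equilibrium if and only if the cells are homogeneous or all shares are equal. In either case there is no other equilibrium.*

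The next result places no restriction on the cells.

**Proposition 3.** *The equilibrium is unique if at least one of the following holds:*

*(i) $\alpha\le1$;*

*(ii) the shares take at most two distinct values, as they do when $S=2$;*

*(iii) the share ratio satisfies*
$$\alpha\,\sinh^2\!\Big(\frac{\log\Lambda}{2(1+\alpha)}\Big)\max\Big\{1,\frac{\log^2\Lambda}{32}\Big\}<1 .\tag{5}$$
*Condition (5) holds for every $\alpha$ when $\Lambda\le30$. For any fixed $\Lambda$, it holds for all sufficiently large $\alpha$.*

We measure the quality of the proportional solution in two ways. The first is the relative gain available to a deviating NST,
$$\mathcal G_i=\sup_{\omega_i}\frac{\Pi_i(\omega_i,\tilde\omega_{-i})}{\Pi_i(\tilde\omega)}-1 .$$

**Proposition 4.** *For all parameter values,*
$$\mathcal G_i\le\beta(1-\beta)^{1/\alpha}=\alpha(1+\alpha)^{-1-1/\alpha}.\tag{6}$$
*For each $\alpha$, this is the supremum of $\mathcal G_i$ over all networks and share vectors, even with only two cells.*

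*Moreover, if $[a,b]\subset(0,1)$ contains $\beta(1-\tilde m_i^{(j)})$ for every $j$, then*
$$\mathcal G_i\le\frac{(b-a)^2}{b(1-a)} .\tag{7}$$
*The interval with endpoints $\beta(1-s_i)$ and $\beta(1-\tilde\rho_i)$ always qualifies.*

The second measure is the error in the two indicators studied numerically in [1].

**Proposition 5.** *Let $E=\min\{1-\beta,\ \frac\alpha4\log\Gamma\}\log\Lambda$. For all parameter values, every equilibrium satisfies, for all $i$ and $j$,*
$$\Big|\log\frac{\rho_i^{(j)}}{\tilde\rho_i}\Big|\le E,\qquad \Big|\log\frac{\sigma^{(j)}}{\tilde\sigma^{(j)}}\Big|\le E\min\Big\{1,\frac{\log\Lambda}{4\alpha}\Big\}.$$

## V. Results and discussion

### A. Homogeneous cells

Proposition 2 settles this case. However low the subscription ratio, the only equilibrium has each NST divide its share in proportion to the numbers of users. The properties of the proportional solution derived in [1] are therefore properties of the unique equilibrium.

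### B. Heterogeneous cells

Proposition 3 covers the heterogeneous experiments of [1]. The random scenarios there have $s_i\ge0.1$, so $\Lambda\le9$. The others vary one share and keep the rest equal, so (ii) applies. The table evaluates our guarantees at three of the sensitivities used in those experiments.

| $\alpha$ | Uniqueness for arbitrary cells and any $S$ | Worst-case gain (6) |
|---|---|---|
| 1 | all shares | 25% |
| 3 | $\Lambda<81$, or two share values | 47.2% |
| 5 | $\Lambda\le181$, or two share values | 58.2% |

Thus the accuracy observed in [1] does not extend to all networks. The worst case is approached when one NST holds almost the whole network and faces many small rivals. In a congested cell, it can give up most of its weight and still keep most of the resources. It can then spend that weight in an uncongested cell.

For moderate shares, (7) is much smaller than (6). With $\alpha=3$ and $s=(0.4,0.3,0.2,0.1)$, it shows that no NST can gain more than 0.3%, whatever the cells.

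The constant $E$ of Proposition 5 vanishes exactly in the two cases of Proposition 2. We do not claim that it is optimal.

## VI. Conclusions

The slicing game of [1] has the following properties.

- It is always concave and always has an equilibrium.
- The proportional solution is exact precisely for homogeneous cells or equal shares, and it is then the unique equilibrium.
- In general, the proportional solution is an approximate equilibrium with the tight guarantee (6).
- For arbitrary cells, the equilibrium is unique under each condition of Proposition 3.

We have neither proved nor disproved uniqueness in the remaining case: heterogeneous cells, $\alpha>1$, at least three distinct shares, and a share ratio violating (5).

## Appendix: Proofs

For a probability vector $p$, write $\langle u\rangle_p=\sum_ip_iu_i$, and let $C_p=\operatorname{diag}(p)-pp^{\mathsf T}$, which is positive semidefinite. Let $\operatorname{osc}u=\max_iu_i-\min_iu_i$. From (1) and (3),
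$$x_i\ge x_k\quad\Longrightarrow\quad 1\le\frac{\rho_i}{\rho_k}\le\frac{m_i}{m_k}\le\frac{x_i}{x_k}.\tag{8}$$

### A. Lemmas

**Lemma 1.** *In one cell, let a dot denote the derivative as $\log\omega$ moves in the direction $u\in\mathbb R^S$. Put $\phi=\langle u\rangle_m$, $\delta=\langle u\rangle_x-\langle u\rangle_\rho$ and $\kappa=\beta\theta t(1+\alpha t)$. Then*
$$\dot\sigma/\sigma=-\beta\theta\delta,\qquad \dot y_i/y_i=\beta(u_i-\phi),\qquad \dot m=Hu,$$
*where*
$$H=\theta C_x+\beta tC_\rho+\kappa(x-\rho)(x-\rho)^{\mathsf T}\tag{9}$$
*or, equivalently,*
$$H=\beta C_m+\varepsilon\theta C_x+\alpha\beta\theta(x-m)(x-m)^{\mathsf T}.\tag{10}$$
*In particular, $\partial y_i/\partial\omega_i=\beta y_i(1-m_i)/\omega_i>0$. The logarithm of this quantity has derivative $-(Ju)_i$, where*
$$(Ju)_i=\varepsilon u_i+\beta\phi+\frac{(Hu)_i}{1-m_i}.\tag{11}$$

*Proof.* We have $\dot x=C_xu$, $\dot\rho=\beta C_\rho u$ and $\dot Z/Z=-\beta\delta$. Differentiating (1) gives $\dot\sigma/\sigma=\theta\dot Z/Z$. This also holds for $\gamma=\infty$, where $\theta=0$. Hence
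$$\dot y_i/y_i=\beta\big(u_i-\langle u\rangle_\rho-\theta\delta\big)=\beta(u_i-\phi).$$

Next, $d\theta/d\sigma=-\varepsilon/(1-\beta\sigma)^2$ and $1/(1-\beta\sigma)=1+\alpha t$. So $\dot\theta=\kappa\delta$, which gives (9). Equation (10) follows from $x-m=t(x-\rho)$ and
$$C_m=\theta C_x+tC_\rho+\theta t(x-\rho)(x-\rho)^{\mathsf T}.\tag{12}$$
The last two assertions follow from the formulas for $\dot y_i$ and $\dot m$. ∎

**Lemma 2.** *Let $0<s_*\le s_S$. There is $\eta_0>0$, depending on the shares only through $s_*$, with the following property. For $0\le\eta<s_*/B$, every equilibrium of the game with the added constraints $\omega_i^{(j)}\ge\eta$ has all weights at least $\eta_0$.*

*Proof.* Marginal revenues are positive, so each NST uses its whole share. It therefore has weight at least $s_*/B>\eta$ in some cell, and can move weight from there to any other cell. Hence none of its marginal revenues exceeds $\beta B\max_jn^{(j)}/s_*$.

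In a given cell, let $i$ have the smallest weight. Then $m_i\le1/2$ and $\rho_i\ge\omega_i^\beta/S$. Also $\sigma\ge\sigma_0>0$, where $\sigma_0$ is the value at $Z=1$. The marginal revenue of $i$ in this cell is thus at least $\beta n\sigma_0\omega_i^{-\varepsilon}/(2S)$. Comparing the two bounds proves the claim. ∎

**Lemma 3.** *Let $\omega$ satisfy (4).*

*(a) In every cell, $x_i-x_k$ has the sign of $s_i-s_k$.*

*(b) Take two cells, one marked by primes, with $x\ne x'$. Put $r_i=\log(x_i'/x_i)$. There is $r^*$ with $\min r<r^*<\max r$ and*
$$\frac{1-m_i'}{1-m_i}=e^{\varepsilon(r_i-r^*)}\quad\text{for all }i.\tag{13}$$
*Moreover, $(\sigma'-\sigma)(Z'-Z)<0$.*

*(c) In every cell, $m_1/m_S\le\Lambda$ and $\operatorname{osc}\log x\le\ell/\beta$.*

*Proof.* In a fixed cell, $m_i=M(x_i)$, where $M(w)=\theta w+tw^\beta/Z$ is strictly increasing. By (4), $\lambda_i=c\,x_i^{-\varepsilon}(1-m_i)$, where $c>0$ depends only on the cell.

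(a) It follows that $x_i-x_k$ has the sign of $\lambda_k-\lambda_i$ in every cell. Summing the weights over the cells shows that this is the sign of $s_i-s_k$.

(b) Dividing the two expressions for $\lambda_i$ gives (13) for some $r^*$. The vector $r$ is not constant and $\sum_i(m_i'-m_i)=0$, so $r_i-r^*$ takes both signs. Also,
$$\langle r\rangle_{m'}-\langle r\rangle_m=\sum_i(m_i'-m_i)(r_i-r^*)<0 .$$
Nonnegativity of relative entropy gives
$$\langle r\rangle_{x'}\ge0\ge\langle r\rangle_x,\qquad \langle r\rangle_{\rho'}\ge\beta^{-1}\log(Z'/Z)\ge\langle r\rangle_\rho .$$
Therefore $(t'-t)\log(Z'/Z)<0$. The claim follows because $t$ increases with $\sigma$.

(c) Since $\sum_j(\omega_1^{(j)}-\Lambda\omega_S^{(j)})=0$, some cell has $x_1/x_S\le\Lambda$. Take it as the unprimed cell, and let the primed cell be arbitrary. If $x_1'/x_S'\le\Lambda$, then (8) gives $m_1'/m_S'\le\Lambda$. Otherwise $r_1>r_S$, and we argue as follows.

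If $r_i>r^*$, then (13) gives $M'(e^{r^*}x_i)<m_i'<m_i$, where $M'$ is the function $M$ of the primed cell. The inequalities reverse if $r_i<r^*$ and become equalities if $r_i=r^*$. Thus $r_i-r^*$ has the sign of
$$x_i^{-\beta}\big(M(x_i)-M'(e^{r^*}x_i)\big)=c_1x_i^\varepsilon+c_2,$$
with $c_1,c_2$ independent of $i$. This expression is monotone in $i$ and takes both signs. As $r_1>r_S$, we obtain $r_1>r^*>r_S$. Hence $m_1'/m_S'<m_1/m_S\le\Lambda$.

Finally, (8) gives $(x_1/x_S)^\beta\le m_1/m_S$ in every cell. ∎

**Lemma 4.** *If $p,p'$ are positive probability vectors with $\operatorname{osc}\log(p'/p)\le g$, then $\sum_i(p_i'-p_i)^+\le g/4$.*

*Proof.* The log-odds of any nonempty proper set of indices under $p$ and $p'$ differ by at most $g$. The logistic function has slope at most $1/4$. ∎

### B. Proof of Proposition 1

Let $u$ be the $i$th unit vector in (11). Since $H_{ii}\ge0$, we have $(Ju)_i\ge\varepsilon>0$. So $\partial y_i/\partial\omega_i$ is strictly decreasing in $\omega_i$. As $\Pi_i$ is separable over the cells, it is strictly concave. The KKT conditions, which are (4), are then necessary and sufficient.

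By [11, Theorem 1], a game has an equilibrium if its strategy sets are nonempty, compact and convex, and its payoffs are continuous and concave in the player's own strategy. Apply this to the game of Lemma 2 with $s_*=s_S$ and $0<\eta<\min\{\eta_0,s_S/B\}$. The added constraints are inactive at the resulting equilibrium, so it satisfies (4). ∎

### C. Proof of Proposition 2

At $\tilde\omega$, the marginal revenue of NST $i$ in cell $j$ is a positive factor independent of $j$ times
$$1-\tilde m_i^{(j)}=1-\tilde\rho_i-\tilde\theta^{(j)}(s_i-\tilde\rho_i).$$
So (4) holds if and only if all the $\tilde\theta^{(j)}$ are equal or $s=\tilde\rho$. The first alternative means that the cells are homogeneous, because $\tilde\theta$ is strictly decreasing in $\gamma$. The second means that the shares are equal.

Now take any equilibrium. If the shares are equal, Lemma 3(a) gives $x^{(j)}=s$ for all $j$. If the cells are homogeneous, $\sigma$ is the same nondecreasing function of $Z$ in every cell. Lemma 3(b) then forces all the $x^{(j)}$ to coincide, and hence to equal $s$.

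In both cases $m^{(j)}$ does not depend on $j$. By (4), $\omega_i^{(j)}$ is proportional to $n^{(j)}\tilde\sigma^{(j)}$, which gives (2). ∎

### D. Proof of Proposition 3

**Reduction to a linear system.** Regard (4) as a square system in the unknowns $\log\omega_i^{(j)}$ and $-\log\lambda_i$. By Lemma 1, the kernel of its Jacobian consists of the solutions $(u^{(1)},\dots,u^{(B)},v)$ of
$$J^{(j)}u^{(j)}=v\quad\text{for all }j,\qquad \sum_j\omega_i^{(j)}u_i^{(j)}=0\quad\text{for all }i.\tag{14}$$
We show below that, under each of (i)–(iii), this kernel is trivial at every equilibrium.

This suffices. Each condition is preserved along the path of shares $s_i(\tau)=(1-\tau)/S+\tau s_i$, $0\le\tau\le1$. By Lemma 2, the solutions of (4) along the whole path form a compact set. By compactness and the implicit function theorem, the number of solutions is finite and locally constant in $\tau$. It equals 1 at $\tau=0$ by Proposition 2, and hence also at $\tau=1$.

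Fix an equilibrium and a solution of (14). By Lemma 3(a), in every cell $x_1\ge\dots\ge x_S$. In particular, $x_i,\rho_i,m_i\le1/2$ for $i\ge2$.

**Case (i).** Here $\beta\le1/2\le\varepsilon$. Since $\beta(1+\alpha t)\le\alpha\le1$ and $\theta(1+\alpha t)\le1-t^2$, we have $\kappa\le\theta t$ and $\kappa\le\beta t$. For $k\ne i$, put
$$h_{ik}=-H_{ik}=\theta x_ix_k+\beta t\rho_i\rho_k-\kappa(x_i-\rho_i)(x_k-\rho_k).$$
We claim that
$$0\le h_{ik}\le\max\{x_i,\rho_i\}\,m_k,\qquad \sum_{k\ne i}h_{ik}=H_{ii}\le m_i(1-m_i).\tag{15}$$
If $x_i-\rho_i$ and $x_k-\rho_k$ are both nonnegative, the subtracted term lies in $[0,\theta x_ix_k]$. If both are nonpositive, it lies in $[0,\beta t\rho_i\rho_k]$. If they have opposite signs, it is negative. Its absolute value is then at most $t(x_i-\rho_i)\rho_k$ when $x_i>\rho_i$, and at most $\theta(\rho_i-x_i)x_k$ when $x_i<\rho_i$. This proves the first part of (15). The second follows from $H\mathbf 1=0$, (9) and (12).

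In a fixed cell, put $z=\varepsilon u+\beta\phi\mathbf 1$, so that $\langle z\rangle_m=\phi$. The equation $Ju=v$ becomes
$$\varepsilon(1-m_i)(v_i-z_i)=\sum_{k\ne i}h_{ik}(z_i-z_k).\tag{16}$$
Evaluating (16) at the largest and smallest coordinates of $z$ shows that $\min v\le z_k\le\max v$ for all $k$.

Let $D=\operatorname{osc}v$. If $D=0$, then $u=z=v$ in every cell, and (14) gives $v=0$. Suppose that $D>0$, and let $v_i=\max v$. We show that in every cell
$$v_i-u_i\le\tfrac23D\quad\text{if }i=1,\qquad v_i-u_i<\tfrac13D\quad\text{if }i\ge2.\tag{17}$$

Put $\zeta_k=v_i-z_k\in[0,D]$ and $q=H_{ii}/(1-m_i)\le m_i$. By (16),
$$(\varepsilon+q)\zeta_i=\frac{1}{1-m_i}\sum_{k\ne i}h_{ik}\zeta_k\le qD .$$
By (15), $m_k\ge c\,h_{ik}$, with $c=1$ if $i=1$ and $c=2$ otherwise. Therefore
$$\varepsilon(v_i-u_i)=\zeta_i-\beta\langle\zeta\rangle_m\le T\zeta_i,\qquad T=1-\beta m_i-c\beta(1-m_i)(\varepsilon+q).$$
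So $v_i-u_i\le D\max\{0,P\}$, where $P=qT/(\varepsilon(\varepsilon+q))$.

For $i=1$,
$$P=\frac q{\varepsilon+q}\big[1+\alpha(1-m_1)(\beta-q)\big].$$
If $q\ge\beta$, this is at most $1/(1+\varepsilon)\le2/3$. If $q<\beta$, it is at most $q(3/2-q)/(1/2+q)$. That is below $2/3$, because $3q^2-\frac52q+1>0$.

For $i\ge2$, we have $q\le m_i\le1/2$. At fixed $q$, the expression $T$ is nondecreasing in $m_i$, because $2(\varepsilon+q)\ge1$. So $T\le1-\beta/2-\beta(\varepsilon+q)$. Using $3q^2\ge2q-1/3$, we obtain
$$\varepsilon(\varepsilon+q)-3qT\ge\varepsilon^2-\tfrac13\beta-q\big(2-\tfrac{11}2\beta+3\beta^2\big).$$
The right side is affine in $q$. It is positive at $q=0$, and equals $\frac5{12}\beta-\frac12\beta^2>0$ at $q=1/2$. Thus $P<1/3$, and (17) is proved.

By (14), $u_i\le0$ in some cell, so the bound in (17) applies to $\max v$ itself. Applying the same argument to $(-u,-v)$ bounds $-\min v$. The maximum and minimum are attained by different NSTs, and at most one of them is NST 1. Hence $D=\max v-\min v<D$, a contradiction.

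**Case (ii).** Equal shares fall under (iii), so suppose that there are exactly two values. By case (i), we may assume $\alpha\ge1$.

If $s_i=s_k$, these two NSTs have equal weights. By (9) and (11), $v_i-v_k$ is then a positive multiple of $u_i^{(j)}-u_k^{(j)}$ in each cell. The second part of (14) forces all these differences to vanish. So $v$ and every $u^{(j)}$ are constant on each of the two groups.

Let $N$ be the number of NSTs with the smaller share. In a fixed cell, put $\bar x=Nx_S$, $\bar m=Nm_S$ and $\bar\rho=N\rho_S$, so that $\bar x\le\bar m\le\bar\rho$. By (10), the quadratic form of $H$ at the indicator vector of this group is
$$h=\beta\bar m(1-\bar m)+\varepsilon\theta\bar x(1-\bar x)+\alpha\beta\theta t^2(\bar\rho-\bar x)^2 .$$
Let $q_1=h/((S-N)(1-m_1))$, $q_S=h/(N-\bar m)$ and $D=v_1-v_S$. Equation (11) gives $D=(\varepsilon+q_1+q_S)(u_1-u_S)$ and
$$u_1=v_1-P_1D,\qquad u_S=v_S+P_SD,$$
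where
$$P_1=\frac{q_1-\beta\bar m}{\varepsilon+q_1+q_S}<1,\qquad P_S=\frac{q_S-\beta(1-\bar m)}{\varepsilon+q_1+q_S}.$$
By (14), $v_1=\bar P_1D$ and $v_S=-\bar P_SD$, where $\bar P_1,\bar P_S$ are weighted averages over the cells. If $\bar P_1+\bar P_S<1$, then $D=0$ and the solution is trivial. It remains to prove this inequality. Put $L=\log(\rho_1/\rho_S)$, and note that $x_i/\rho_i$ is proportional to $\rho_i^{1/\alpha}$.

*Suppose that $S\ge3$.* From $\varepsilon\le\beta$ and $\theta(\bar\rho-\bar x)\le\theta(1-\bar x)\le1-\bar m$, we get
$$h\le\beta(1-\bar m)\big[\bar m+\bar x+\alpha(\bar\rho-\bar x)\big].$$
Also $x_S/\rho_S\ge e^{-L/\alpha}\ge1-L/\alpha$, and $1/\rho_S\ge e^L+2\ge3+L$. Hence
$$2\bar m+\bar x+\alpha(\bar\rho-\bar x)\le\bar\rho(3+L)\le N .$$
So $h\le\beta(1-\bar m)(N-\bar m)$. Thus $P_S\le0$ in every cell, which suffices.

*Suppose that $S=2$.* The log-odds of $\rho_1$ and $x_1$ are $L$ and $L+L/\alpha$. The logistic function is concave on $[0,\infty)$, so $x_1-\rho_1\le\rho_1\rho_2L/\alpha$. Also $L^2\le4\cosh^2(L/2)=1/(\rho_1\rho_2)$. Therefore
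$$h\le\beta m_1m_2+\varepsilon(\theta x_1x_2+t\rho_1\rho_2)\le m_1m_2 .$$
Put $q=h/(m_1m_2)\le1$. Then $q_1=qm_1$ and $q_2=qm_2$, so in every cell
$$P_1\le\frac q{\varepsilon+q}\le\frac1{1+\varepsilon},\qquad P_2\le\frac{q-\beta}{2(\varepsilon+q)}\le\frac{\varepsilon}{2(1+\varepsilon)} .$$
These two bounds sum to less than 1.

**Case (iii).** In each cell, define
$$Q(u)=\sum_i\rho_i(1-m_i)u_i(Ju)_i .$$
By (4) and (14),
$$\beta\sum_jn^{(j)}\sigma^{(j)}Q^{(j)}(u^{(j)})=\sum_i\lambda_iv_i\sum_j\omega_i^{(j)}u_i^{(j)}=0 .$$
It therefore suffices to show that $Q$ is positive definite in every cell.

Put $g=\operatorname{osc}\log(m/\rho)$ and $g'=\operatorname{osc}\log(x/m)$. By (8), both ratios are nonincreasing in $i$, so $g+g'=\varepsilon\log(x_1/x_S)$. Lemma 3(c) then gives
$$g/\varepsilon+\alpha g'=\log(m_1/m_S)\le\ell .\tag{18}$$

Let
$$G=1-\sum_i\rho_im_i\in(0,1),\qquad K=\sum_i\rho_i(x_i-m_i),\qquad Y=\phi-\langle u\rangle_\rho,\qquad \xi_i=u_i-\phi .$$
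Using (10) and $\theta(\langle u\rangle_x-\phi)=tY$, we find $Q=\varepsilon Q_1+\beta Q_2$, where
$$Q_1=\sum_i\rho_i(1-m_i)u_i^2+\theta\sum_i\rho_ix_iu_i\big(u_i-\langle u\rangle_x\big),$$
$$Q_2=G\phi^2-(1-\alpha tK)Y\phi+\sum_i\rho_i\big[m_i\xi_i^2+\alpha tY(x_i-m_i)\xi_i\big].$$

*Lower bound for $Q_1$.* For each pair $i<k$, put
$$a=\rho_im_k,\quad b=\rho_km_i,\quad a'=\theta x_ix_k\rho_i,\quad b'=\theta x_ix_k\rho_k,\quad d=u_i-u_k .$$
Then $0\le b'\le a'\le b$, because $\theta x_i\le m_i$ and $x_k\rho_i\le x_i\rho_k\le\rho_k$. We have
$$Q_1=\sum_{i<k}\big[au_i^2+bu_k^2+(a'u_i-b'u_k)d\big].$$
With $c=(au_i+bu_k)/(a+b)$, the bracket equals
$$(a+b)c^2+(a'-b')cd+\frac{ab+a'b+ab'}{a+b}\,d^2 .$$
Minimizing over $c$ and using $(a'-b')^2\le a'b$ yields
$$Q_1\ge\sum_{i<k}\frac{ab}{a+b}\,d^2 .$$
For constant $u$ we have $Q_1=Gu_1^2$. So $Q_1$ is positive definite.

Next, $G=\sum_{i<k}(a+b)$, $Y=\sum_{i<k}(b-a)d$, and $1\le b/a\le e^g$. The Cauchy–Schwarz inequality gives
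$$\frac{Y^2}{4G}\le\sum_{i<k}\frac{(b-a)^2}{4(a+b)}\,d^2\le\sinh^2(g/2)\,Q_1 .\tag{19}$$

*Lower bound for $Q_2$.* Completing the squares in $\phi$ and in each $\xi_i$, and using $G,t\le1$,
$$Q_2\ge-\frac{Y^2}{4G}\Big[(1-\alpha tK)^2+\alpha^2\sum_i\frac{\rho_i(x_i-m_i)^2}{m_i}\Big].$$
The numbers $x_i-m_i$ sum to zero, and the positive ones belong to the largest $\rho_i$. So $K\ge0$. Lemma 4 gives $K\le g'/4$, and thus $(1-\alpha tK)^2\le1+(\alpha g')^2/16$.

In the last sum, the indices with $x_i\ge m_i$ have $\rho_i\le m_i$. By Lemma 4, they contribute at most $(g'/4)^2$. The other indices have $i\ge2$, hence $\rho_i\le1/2$, and they satisfy $(m_i-x_i)/m_i\le1-e^{-g'}\le g'$. They contribute at most $g'^2/8$. With (19), this gives
$$Q\ge\varepsilon Q_1\Big[1-\alpha\sinh^2(g/2)\Big(1+\frac{(\alpha g')^2}4\Big)\Big].\tag{20}$$

By (18), there is $p\in[0,1]$ with $g=p\varepsilon\ell$ and $\alpha g'\le(1-p)\ell$. By convexity, $\sinh(g/2)\le p\sinh(\varepsilon\ell/2)$. Since $8p^2(1-p)^2\le2p(1-p)\le1-p^2$, we also have
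$$p^2\big(1+\tfrac14\ell^2(1-p)^2\big)\le\max\{1,\ell^2/32\}.$$
So (5) makes the bracket in (20) positive, as required.

**The range of (5).** For fixed $\Lambda$, the left side of (5) tends to 0 as $\alpha\to\infty$.

If $\Lambda\le30$, then $\ell^2<32$, and (5) is equivalent to $\ell/2<\psi(\sqrt\varepsilon)$, where
$$\psi(w)=\frac{\operatorname{artanh}w}{w^2}=\frac1w+\frac w3+\frac{w^3}5+\cdots .$$
On $(0,1/2]$ we have $\psi>2$. The function $\psi$ is convex, with $\psi(0.8)=(\log3)/0.64>1.7165$ and $0<\psi'(0.8)<0.05$. Its tangent at $0.8$ therefore gives $\psi>1.7015>\frac12\log30$ on $[1/2,1)$. ∎

### E. Proof of Proposition 4

**Upper bounds.** Write a deviation as $\omega_i^{(j)}=z_j\tilde\omega_i^{(j)}$. It is feasible when $z_j>0$ and $\sum_jf^{(j)}z_j\le1$.

By Lemma 1, $\log y_i$ has slope $\beta(1-m_i)$ as a function of $\log\omega_i$, and is concave because $H_{ii}\ge0$. At $\tilde\omega$, cell $j$ provides the fraction $f^{(j)}$ of the revenue of NST $i$. Hence
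$$\frac{\Pi_i(\omega_i,\tilde\omega_{-i})}{\Pi_i(\tilde\omega)}\le\sum_jf^{(j)}z_j^{c_j},\qquad c_j=\beta\big(1-\tilde m_i^{(j)}\big)\in(0,\beta).\tag{21}$$
For $0<c<1$ and $\mu>0$, maximizing $z^c-\mu z$ over $z>0$ gives
$$z^c\le\mu z+(1-c)(c/\mu)^{c/(1-c)} .\tag{22}$$

Take $c=\beta$ and $\mu=\beta\varepsilon^{1/\alpha}$. The last term of (22) is then 1, so $z^{c_j}\le\max\{1,z^\beta\}\le1+\mu z$. Substituting into (21) proves (6).

For (7), take $\mu=b$ and put $w=(b-a)/b$. We have $z^b\le bz+1-b$. Since $(1-w)^q\le1/(1+qw)$ for $q>0$,
$$(1-a)\Big(\frac ab\Big)^{a/(1-a)}\le\frac{(1-a)^2}{1-a+aw}=1-b+\frac{(b-a)^2}{b(1-a+aw)} .$$
Therefore
$$z^{c_j}\le\max\{z^a,z^b\}\le bz+1-b+\frac{(b-a)^2}{b(1-a)},$$
and (21) gives (7). The stated interval qualifies because $\tilde m_i^{(j)}$ lies between $s_i$ and $\tilde\rho_i$.

**Tightness of (6).** Let $s_1=1-\eta$, and let $N$ other NSTs have share $\eta/N$ each. For fixed $\eta$,
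$$\tilde\rho_1=\frac{s_1^\beta}{s_1^\beta+N^\varepsilon\eta^\beta}\to0\qquad(N\to\infty).$$
Take two cells with $\gamma^{(1)}=\gamma$ and $\gamma^{(2)}=\infty$. Choose the numbers of users so that $f^{(2)}=f:=\varepsilon^{1/\beta}$.

Let NST 1 multiply its weight in cell 1 by $z\in(0,1)$, and its weight in cell 2 by $z_2=(1-(1-f)z)/f$. This deviation is feasible. In cell 1, we have $y_1=\gamma^\beta x_1^\beta(1-\sigma)^\varepsilon$, and $\sigma\to0$ as $\gamma\to0$. In that limit, the ratio of the new revenue to the old tends to
$$(1-f)\Big(\frac z{z(1-\eta)+\eta}\Big)^\beta+f\,\frac{z_2^\beta}{z_2^\beta\tilde\rho_1+1-\tilde\rho_1}.$$
Now let $N\to\infty$, then $\eta\to0$, then $z\to0$. Since $1/\beta=1+1/\alpha$, the limit is
$$1-f+f^{1-\beta}=1+\beta\varepsilon^{1/\alpha}.\qquad∎$$

### F. Proof of Proposition 5

Take two cells with $x\ne x'$, and use the notation of Lemma 3(b). Let $i$ maximize $r$, let $k$ minimize it, and put $\Omega=r_i-r_k$. We first show that $\beta\Omega\le E$.

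**First bound.** Exchanging the two cells exchanges $i$ and $k$, so we may assume $x_i\ge x_k$. Put $L=\log(x_i/x_k)$ and $L'=\log(x_i'/x_k')=L+\Omega$. By (13), $m_i'<m_i$ and $m_k'>m_k$. Then (8) gives
$$\beta L'\le\log(m_i'/m_k')\le\log(m_i/m_k)\le L .$$
So $\Omega\le\varepsilon L'$. Lemma 3(c) now yields $\beta\Omega\le\varepsilon\ell$.

**Second bound.** We may assume $\Gamma<\infty$. The cells are not homogeneous, by Proposition 2, so all the capacities are finite.

We have $x_i'\ge x_i$ and $\rho_i'\ge\rho_i$, and the reverse inequalities for $k$. For each NST $a$, put $w_a=(1-\rho_a)/(1-x_a)$, and let
$$F(w)=\frac{\theta'+t'w}{\theta+tw}.$$
Then $(1-m_i')/(1-m_i)\le F(w_i)$ and $(1-m_k')/(1-m_k)\ge F(w_k)$. By (13),
$$\varepsilon\Omega\le\log F(w_i)-\log F(w_k).$$
Each $w_a$ is a weighted average of coordinates of $\rho/x$. So Lemma 3(c) gives $|\log(w_i/w_k)|\le\varepsilon\ell/\beta$.

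The derivative of $\log F$ with respect to $\log w$ is a difference of two values of the logistic function, at points separated by
$$\Delta=\Big|\log\frac{t'}{\theta'}-\log\frac t\theta\Big|=\Big|\log\frac{\sigma'}{1-\sigma'}-\log\frac\sigma{1-\sigma}\Big| .$$
Its absolute value is thus at most $\Delta/4$. Hence $\beta\Omega\le\Delta\ell/4$.

By (1),
$$\beta\log\sigma+\varepsilon\log\frac\sigma{1-\sigma}=\beta\log\gamma+\log Z .$$
The cell with the larger $\sigma$ has the smaller $Z$, by Lemma 3(b). Subtracting this identity for the two cells gives $\varepsilon\Delta\le\beta\log\Gamma$. Therefore $\beta\Omega\le\frac\alpha4\ell\log\Gamma$, and $\beta\Omega\le E$ is proved.

**Comparison with the shares.** For any two NSTs $a$ and $b$, the ratio $s_a/s_b$ is a weighted average over the cells of $x_a^{(j)}/x_b^{(j)}$. So in each cell the vector $u=\log(x/s)$ satisfies $\beta\operatorname{osc}u\le E$. The vector $\log(\rho/\tilde\rho)$ has oscillation $\beta\operatorname{osc}u$. Its minimum is nonpositive and its maximum is nonnegative, which proves the first inequality of the proposition.

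For the second, follow the weights $s_ae^{\tau u_a}$ from $\tau=0$ to $\tau=1$. Along this path, the logarithms of the weights have oscillation at most $\ell/\beta$, so $\operatorname{osc}\log(x/\rho)\le\ell/\alpha$. By Lemmas 1 and 4,
$$\Big|\frac{d\log\sigma}{d\tau}\Big|\le\beta\operatorname{osc}u\,\sum_a(x_a-\rho_a)^+\le E\min\Big\{1,\frac\ell{4\alpha}\Big\}.$$
Integrating over $\tau$ completes the proof. ∎

## References

[1] L. Guijarro, J. R. Vidal and V. Pla, "Competition between service providers with strategic resource allocation: application to network slicing," *IEEE Access*, 2021; arXiv:1912.04764.

[2] J.-R. Vidal, L. Guijarro and V. Pla, "A user subscription model in mobile radio access networks with network slicing," arXiv:2601.10605.

[3] P. Caballero, A. Banchs, G. de Veciana and X. Costa-Pérez, "Network slicing games: enabling customization in multi-tenant networks," *IEEE INFOCOM*, 2017; arXiv:1612.08446.

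[4] M. Datar, E. Altman and H. Le Cadre, "Strategic resource pricing and allocation in a 5G network slicing Stackelberg game," *IEEE Transactions on Network and Service Management*, 2023.

[5] L. Friedman, "Game-theory models in the allocation of advertising expenditures," *Operations Research*, vol. 6, 1958.

[6] A. Robson, "Multi-item contests," working paper, Australian National University, 2005.

[7] N. Anbarcı, K. Cingiz and M. S. Ismail, "Proportional resource allocation in dynamic n-player Blotto games," arXiv:2010.05087.

[8] J. Xu, Y. Zenou and J. Zhou, "Equilibrium characterization and shock propagation in conflict networks," *Journal of Economic Theory*, art. 105571, 2022.

[9] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751.

[10] M. Maljkovic, G. Nilsson and N. Geroliminis, "Resource-splitting games with Tullock-based lossy contests," arXiv:2507.13853.

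[11] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave n-person games," *Econometrica*, vol. 33, 1965.

[12] C. D. Kolstad and L. Mathiesen, "Necessary and sufficient conditions for uniqueness of a Cournot equilibrium," *Review of Economic Studies*, vol. 54, 1987.
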